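# History-Determinism Can Save an Exponential When Translating LTL

Claude

*Autonomous unpublished manuscript*

**Abstract.** History-deterministic automata were proposed as a way to avoid determinization in reactive synthesis, and they are the building blocks of chains of co-Büchi automata (COCOA). Specifications are usually written in linear temporal logic (LTL), for which both deterministic and history-deterministic automata are doubly exponential in the worst case. This leaves open whether history-determinism removes the second exponential for any family of formulas.

We show that it does. We give LTL formulas of length $O(n)$, over $O(n)$ propositions, that have history-deterministic co-Büchi automata with $4^n+2^n$ states, whereas every deterministic automaton, even with Muller acceptance, has more than $2^{2^{n-2}}$ states. A variant of length $O(\log^2 s)$ separates $s$ states from $2^{\Omega(s/\log s)}$, close to the general upper bound $3^s$. The same formulas separate COCOA from deterministic parity automata. They belong to a syntactic fragment of LTL that contains GR(1) and is closed under Boolean operations. Using history-determinism, we decide realizability for this fragment in exponential time, although its deterministic automata and its smallest controllers can be doubly exponential.

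## 1 Introduction

Determinization is the expensive step of the automata-theoretic approach to synthesis. An LTL formula has a nondeterministic Büchi automaton of singly exponential size. Games cannot use arbitrary nondeterminism, and removing it costs a second exponential [22, 23].

Henzinger and Piterman [17] observed that games tolerate nondeterminism that can be resolved by looking only at the past. Such automata are called *good-for-games* or *history-deterministic* (HD). Kuperberg and Skrzypczak [21] proved that HD co-Büchi automata can be exponentially smaller than deterministic ones, and Abu Radi and Kupferman [1] showed how to minimize them in polynomial time. These results led to canonical models for all omega-regular languages, among them COCOA [15] and layered automata [9].

However, it has remained unclear what this succinctness is worth for LTL. HD automata for LTL are doubly exponential in the worst case [5]. Prakash [26] points out that the known constructions do not exploit their succinctness. Ehlers and Khalimov [14] give a direct translation from LTL to COCOA, and close by noting that no translation of full LTL is guaranteed to avoid the blow-up of the deterministic automaton. Behind these remarks lies a more basic question: *“Are there LTL formulas whose deterministic automata are doubly exponential, but whose history-deterministic automata are only singly exponential?”*

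A gap between the two kinds of automata does not answer this question, even for LTL-definable languages [18], because the formula must also be exponentially shorter than the HD automaton. The usual lower-bound arguments do not answer it either. Counting suffix languages, or leaves of Zielonka trees [7], bounds HD parity automata as well. Hardness of complementation is of no use, since the negated formula has a singly exponential Büchi automaton.

In this paper, we answer the question positively. Theorem 12 gives the following families, for $n\ge2$.

| Formula | Length | Propositions | HD co-Büchi states | Deterministic states |
|---|---|---|---|---|
| $\varphi_{n,1}$ | $O(n)$ | $2n+1$ | $4^n+2^n$ | $>2^{2^{n-2}}$ |
| $\varphi_{1,n}$ | $O(n^2)$ | $n+2$ | $3\cdot2^n$ | $2^{\Omega(2^n/n)}$ |
| $\psi_n$ | $O(n^2)$ | $3$ | $(n+2)2^n$ | $2^{\Omega(2^n/n)}$ |

The lower bounds hold for every acceptance condition that depends on the set of transitions taken infinitely often. We now sketch the ideas and the consequences.

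**The gap.** Consider a word $x_0b_0x_1b_1\ldots$ in which each $b_i$ is an $n$-bit address and each $x_i$ lists a table from addresses to addresses. We require that $b_{i+1}=x_i(b_i)$ for all but finitely many $i$. Note that the table $x_i$ comes *before* the address at which it is evaluated.

An automaton that already knows $b_i$ can pick the right entry from $x_i$. It then knows $b_{i+1}$, and can continue forever with $O(n)$ bits. The difficulty is to get started. An HD automaton starts by guessing, and its strategy makes the right guess by remembering the last table. A deterministic automaton can retain information about only a few entries of each table, and a word can avoid these entries forever. Our general construction replaces the address by a shift register, which makes the gap nearly optimal.

**COCOA.** The COCOA of $\neg\varphi_{n,1}$ is a single automaton of singly exponential size, while all nondeterministic HD parity automata for this formula are doubly exponential. The translation of [14] builds a doubly exponential intermediate automaton on this input, although the language has only one suffix language (Theorem 14).

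**Synthesis.** Our formulas follow a syntactic pattern that always yields singly exponential HD automata. For Boolean combinations of such formulas and GR(1)-style formulas, realizability is in EXPTIME. Every method that explicitly builds a deterministic automaton for the specification, or a controller, takes doubly exponential time on this fragment (Theorem 15).

**Paper structure.** Section 2 fixes notation. Section 3 introduces pipeline languages and proves the gap for them, and Section 4 expresses these languages in LTL. Sections 5 and 6 derive the consequences for COCOA and for synthesis. Section 7 discusses related work, and Section 8 concludes.

## 2 Preliminaries

LTL formulas are interpreted over $\Sigma^\omega$, where $\Sigma=2^{AP}$, and $L(\varphi)$ is the set of models of $\varphi$. The *length* $|\varphi|$ is the number of symbols, without sharing of subformulas. We use $\leftrightarrow$ as an abbreviation. It is nested to bounded depth in our families, so it changes their length by a constant factor. “Almost all” means all but finitely many.

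### 2.1 Automata and games

All automata are complete and have transition-based acceptance. A run of a *co-Büchi* automaton is accepting if almost all its transitions are accepting. Following [14], we write tNCA and tDCA for nondeterministic and deterministic co-Büchi automata.

A nondeterministic automaton is *history-deterministic* if there is a strategy that chooses each transition from the letters read so far, including the current one, and produces an accepting run on every word of the language.

A *deterministic structure* is a tuple $(Q,q_0,\delta)$ with $Q$ finite and $\delta:Q\times\Sigma\to Q$. A *deterministic Muller automaton* adds an arbitrary condition on the set of transitions taken infinitely often. This covers deterministic parity, Rabin, Streett and Emerson–Lei automata, with acceptance on states or on transitions.

**Fact 1** (breakpoint construction [25]). *A tNCA with $s$ states has an equivalent tDCA with at most $3^s$ states.*

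**Fact 2** ([16, 19]). *If a player wins a finite game with a Rabin objective, then she wins with a positional strategy. Parity conditions and their disjunctions are Rabin conditions.*

For synthesis, $AP$ is split into inputs and outputs. A formula is *realizable* if some function from input histories to current outputs generates only models of the formula. A *controller* is a finite Mealy machine computing such a function.

### 2.2 COCOA

We need COCOA only for prefix-independent languages $L$, for which the definition in [14, 15] simplifies as follows. Let $J$ be an infinite set of positions of a word $w$. An *injection into $w$ at $J$* is a word obtained by inserting a finite, possibly empty, word before each position in $J$. Put $L^0=\Sigma^\omega$ and

$$L^i=\{w\in L^{i-1}\mid \text{for every } J,\text{ some injection into } w \text{ at } J \text{ lies in } L^{i-1}\cap \hat L_i\},$$

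where $\hat L_i$ is $L$ for even $i$ and $\bar L$ for odd $i$. The *COCOA* of $L$ is the sequence of canonical HD-tNCAs for the nonempty languages among $L^1,L^2,\ldots$. Canonical HD-tNCAs have the minimal number of states [1].

## 3 Separating history-determinism from determinism

We first define a class of languages without reference to logic. We then construct small HD-tNCAs for them and prove a lower bound for deterministic automata.

### 3.1 Pipeline languages

**Definition 3** (pipeline). A *pipeline* $\mathcal P$ consists of:

- a set $B$ of $K\ge2$ *symbols* and a *depth* $r\ge1$;
- an alphabet $\Sigma=\Gamma\uplus T$ and a surjection $\mathrm{sym}:T\to B$. Letters of $T$ are *ticks*, and words over $\Gamma$ are *blocks*;
- for each $u\in B^r$, a *reader* $\mathcal R_u$. This is a deterministic structure over $\Gamma$ whose states have outputs in $B\cup\{\bot\}$.

We write $x(u)$ for the output of $\mathcal R_u$ after reading the block $x$. The *size* of $\mathcal P$ is the total number of states of its readers. The pipeline is *programmable* if for every $f:B^r\to B$ there is a nonempty block $x_f$ with $x_f(u)=f(u)$ for all $u$.

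A word with infinitely many ticks factors uniquely as $x_0t_0x_1t_1\ldots$ with blocks $x_i$ and ticks $t_i$. We call $x_it_i$ *round $i$* and write

$$b_i=\mathrm{sym}(t_i),\qquad W_i=b_i\,b_{i+1}\ldots b_{i+r-1}.$$

Round $i$ is *correct* if $x_i(W_i)=b_{i+r}$. The language $L(\mathcal P)$ consists of the words with finitely many ticks and the words in which almost all rounds are correct. It is prefix-independent. The example of the introduction is the case $r=1$.

For $u=u_1\ldots u_r$ and $v\in B$, let $u\triangleleft v=u_2\ldots u_rv$. Thus $W_{i+1}=W_i\triangleleft b_{i+r}$. We will use the following converse twice.

**Lemma 4.** *Fix a word with infinitely many ticks. For $i\ge i_0$, let $U_i\in B^r$ and $v_i\in B$ be such that $U_i$ starts with $b_i$ and $U_{i+1}=U_i\triangleleft v_i$. Then $U_i=W_i$ and $v_i=b_{i+r}$ for all $i\ge i_0$.*

*Proof.* For $1\le j\le r+1$, the $j$th symbol of $U_iv_i$ is the first symbol of $U_{i+j-1}$, which is $b_{i+j-1}$. ∎

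### 3.2 A small history-deterministic automaton

The automaton stores a guess for $W_i$ and runs only the reader for that guess.

**Lemma 5.** *For every pipeline $\mathcal P$ of size $s$, the language $L(\mathcal P)$ has an HD-tNCA with $s$ states, constructible in polynomial time from $\mathcal P$.*

*Proof.* The states are the pairs $(u,z)$, where $z$ is a state of $\mathcal R_u$. Let $\iota_u$ be the pair of $u$ and the initial state of $\mathcal R_u$. Fix some $u^\circ\in B^r$ and make $\iota_{u^\circ}$ initial. The transitions from $(u,z)$ are as follows.

- On a letter of $\Gamma$, there is one transition. It updates $z$ as $\mathcal R_u$ does, and it is accepting.
- On a tick $t$, there is a transition to $\iota_{u'}$ for every $u'\in B^r$. It is accepting if and only if $u$ starts with $\mathrm{sym}(t)$, the output $v$ of $z$ is not $\bot$, and $u'=u\triangleleft v$.

Every run on a word with finitely many ticks is accepting. Consider a word with infinitely many ticks.

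Suppose it has an accepting run, and let $\iota_{U_i}$ be the state at the start of round $i$. For almost all $i$, the transition on $t_i$ is accepting, so $U_i$ starts with $b_i$ and $U_{i+1}=U_i\triangleleft x_i(U_i)$. By Lemma 4, almost all rounds are correct.

We now give the strategy. On the tick $t_{i-1}$ it moves to $\iota_{P_i}$, where $P_i$ is the following prediction of $W_i$. For $i<r$, let $P_i=u^\circ$. For $i\ge r$, start with $u=W_{i-r}$ and, for $j=i-r,\ldots,i-1$ in turn, replace $u$ by $u\triangleleft x_j(u)$. Let $P_i$ be the result, or $u^\circ$ if the value $\bot$ occurs. Since $W_{i-r}=b_{i-r}\ldots b_{i-1}$, the prediction depends only on letters already read.

Suppose all rounds from $i_0$ on are correct. Then $W_j\triangleleft x_j(W_j)=W_{j+1}$ for $j\ge i_0$, so $P_i=W_i$ for all $i\ge i_0+r$. For these $i$, the transition taken on $t_i$ is accepting. Hence the strategy accepts every word of $L(\mathcal P)$. ∎

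### 3.3 Lower bound for deterministic automata

Put

$$D(K,r)=\exp\!\Big(\frac{K^r}{e\,(r+1)}\Big).$$

The next lemma says that a small deterministic structure confuses two blocks that call for different continuations, and that it can be made to do so again and again.

**Lemma 6.** *Let $\mathcal P$ be a programmable pipeline with $(K,r)\ne(2,1)$, and let $(Q,q_0,\delta)$ be a deterministic structure with $M\le D(K,r)$ states. There are states $q,q'$, a word $p$, and nonempty words $g_0,g_1,h_0,h_1$ such that:*

1. *$\delta(q_0,p)=q$, and for $a\in\{0,1\}$ we have $\delta(q,g_a)=q'$ and $\delta(q',h_a)=q$;*
2. *for all bit sequences $(a_i)$ and $(a'_i)$, the word $p\,g_{a_0}h_{a'_0}\,g_{a_1}h_{a'_1}\ldots$ is in $L(\mathcal P)$ if and only if $a_i=a'_i$ for almost all $i$.*

We first give the intuition.

- From each state, many blocks lead to the same successor. This successor rules out only a few statements of the form $x(u)=v$.
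- Exponentially many tick sequences never need a statement that has been ruled out.
- These sequences are the paths of a finite graph. Exponential growth forces two different cycles through one vertex, and we exchange their first blocks.

*Proof.* Fix a block $x_f$ for every $f:B^r\to B$, and a tick $t(b)$ with symbol $b$ for every $b\in B$. For each state $q$, choose by the pigeonhole principle a state $q^+$ such that

$$F_q=\{f:B^r\to B\mid\delta(q,x_f)=q^+\}$$

has at least $K^{K^r}/M$ elements. Let

$$E_q=\{uv\mid u\in B^r,\ v\in B,\ f(u)\ne v\text{ for all }f\in F_q\}.$$

*Claim 1: $|E_q|\le K^{r+1}/(e(r+1))$ for every $q$.*

Proof: Let $n_u$ be the number of $v$ with $uv\in E_q$. Then

$$\frac{K^{K^r}}{M}\le|F_q|\le\prod_{u\in B^r}(K-n_u)\le K^{K^r}\exp\big(-|E_q|/K\big).$$

Hence $|E_q|\le K\ln M$, and the claim follows from $M\le D(K,r)$.

A sequence $b_0\ldots b_{k-1}\in B^k$ determines states $q_0,\ldots,q_k$ by $q_{i+1}=\delta(q_i^+,t(b_i))$. Call it *free* if $b_i\ldots b_{i+r}\notin E_{q_i}$ whenever $i+r<k$. Prefixes of free sequences are free. Let $N_k$ be the number of free sequences of length $k$, and let $\lambda=Kr/(r+1)$. Since $(K,r)\ne(2,1)$, we have $\lambda>1$.

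*Claim 2: $N_{k+1}\ge\lambda N_k$ for all $k\ge0$.*

Proof: We use induction on $k$. All sequences of length at most $r$ are free, which settles $k<r$.

Let $k\ge r$, and suppose that $b_0\ldots b_{k-1}$ is free but $b_0\ldots b_k$ is not. Then $b_{k-r}\ldots b_k\in E_{q_{k-r}}$. The state $q_{k-r}$ is determined by the free prefix of length $k-r$. So there are at most $N_{k-r}\max_q|E_q|$ such sequences. By the induction hypothesis and $\lambda^r\ge K^r/e$, we have $N_{k-r}\le eK^{-r}N_k$. Claim 1 now gives

$$N_{k+1}\ \ge\ KN_k-\frac{K^{r+1}}{e(r+1)}\cdot\frac{e}{K^r}\,N_k\ =\ \lambda N_k .$$

Define a graph $G$ with vertices $Q\times B^r$. For every $q$ and every $uv\notin E_q$, it has an edge

$$(q,u)\ \xrightarrow{\ v\ }\ \big(\delta(q^+,t(u_1)),\ u\triangleleft v\big).$$

The vertices $(q_0,u)$ are *initial*. Paths of length $k$ from initial vertices correspond bijectively to free sequences of length $k+r$.

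*Claim 3: Some vertex reachable from an initial vertex has two distinct outgoing edges that both stay in its strongly connected component.*

Proof: Suppose not, and let $V$ be the number of vertices. A path changes its component fewer than $V$ times. A path of length $k$ from an initial vertex is then determined by its first vertex and by the positions and labels of these changes. This gives $N_{k+r}\le V(kK+1)^V$ for all $k$, contradicting $N_{k+r}\ge\lambda^{k+r}$.

We now turn paths into words. For each edge leaving a vertex $(q,u)$ with label $v$, fix $f\in F_q$ with $f(u)=v$. It exists because $uv\notin E_q$. The edge *spells* the round $x_f\,t(u_1)$. Reading this round takes the deterministic structure from $q$ to the state in the target vertex.

Consider the word spelled by an infinite path with vertices $(q_i,U_i)$ and labels $v_i$. By Lemma 4, $U_i=W_i$ and $v_i=b_{i+r}$. So every round of this word is correct.

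Let $(q,u)$ be the vertex from Claim 3, let $q'=q^+$, and let $p$ be spelled by a path from an initial vertex to $(q,u)$. The two edges extend to cycles $C_0,C_1$ at $(q,u)$, and their labels $v^0,v^1$ differ. Write the word spelled by $C_a$ as $g_ah_a$, where $g_a$ is its first block. Then $g_a(u)=v^a$, and item 1 holds.

For item 2, start from the word $p\,g_{a'_0}h_{a'_0}\,g_{a'_1}h_{a'_1}\ldots$. It is spelled by a path, so all its rounds are correct. Replacing the block $g_{a'_i}$ by $g_{a_i}$ changes no tick, and hence affects the correctness of only the round containing this block. That round is now correct if and only if $g_{a_i}(u)=v^{a'_i}$, that is, if and only if $a_i=a'_i$. ∎

**Theorem 7.** *Let $\mathcal P$ be a programmable pipeline of size $s$ with $(K,r)\ne(2,1)$. Then $L(\mathcal P)$ has an HD-tNCA with $s$ states, and every deterministic Muller automaton for it has more than $D(K,r)$ states.*

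*Proof.* The upper bound is Lemma 5. Apply Lemma 6 to a deterministic Muller automaton with at most $D(K,r)$ states. Its runs on

$$p\,(g_0h_0g_1h_1)^\omega\in L(\mathcal P)\qquad\text{and}\qquad p\,(g_1h_0g_0h_1)^\omega\notin L(\mathcal P)$$

take the same transitions infinitely often. So it does not recognize $L(\mathcal P)$. ∎

## 4 Expressing pipelines in LTL

A pipeline has $K^r$ readers. A formula can describe all of them at once, because it can obtain $W_i$ by looking ahead.

### 4.1 Pipeline formulas

Fix a *clock* proposition $c$, distinct *data* propositions $d_1,\ldots,d_m$ other than $c$, and a depth $r$, where $m,r\ge1$. The ticks are the letters containing $c$. The symbol of a tick is its valuation of $d_1,\ldots,d_m$, so $B=\{0,1\}^m$. Define

$$\mathsf N\theta=\mathsf X\big(\neg c\ \mathcal U\ (c\wedge\theta)\big),$$

which says that $\theta$ holds at the next tick. At every position of the block $x_i$, the formula $\mathsf N^kd_j$ evaluates to bit $j$ of $b_{i+k-1}$.

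**Definition 8** (pipeline formula). A *test* $\tau$ is a Boolean combination of atomic propositions and of formulas $\mathsf N^kd_j$ with $1\le k\le r$. *Scan formulas* are given by the grammar

$$\gamma::=\ \neg c\wedge\tau\ \mid\ \neg c\wedge\tau\wedge\mathsf X\gamma\ \mid\ (\neg c\wedge\tau)\,\mathcal U\,\gamma\ \mid\ \gamma\vee\gamma .$$

A *pipeline formula* has the form

$$\mathsf{FG}\Big(c\to\mathsf X\Big((\neg c\wedge\neg\tau)\ \mathcal U\ \big(\neg c\wedge\tau\wedge\beta_0\wedge\textstyle\bigwedge_{j=1}^m(\mathsf N^{r+1}d_j\leftrightarrow\beta_j)\big)\Big)\Big),$$

where $\tau$ is a test and $\beta_0,\ldots,\beta_m$ are Boolean combinations of scan formulas.

In words, $\tau$ selects a position of the block. From there, $\beta_0$ is asserted, and $\beta_1,\ldots,\beta_m$ compute the symbol of the $(r+1)$st next tick.

**Lemma 9.** *Every pipeline formula $\psi$ defines the language of a pipeline of size $2^{O(|\psi|)}$. An HD-tNCA for $L(\psi)$, over the propositions of $\psi$, can be constructed in time $2^{O(|\psi|)}$.*

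*Proof.* Fix $u\in B^r$. Substituting bit $j$ of $u_k$ for $\mathsf N^kd_j$ turns a test $\tau$ into a set $[\tau]_u\subseteq\Gamma$. To the four kinds of scan formulas we assign, respectively, the languages

$$[\tau]_u\Gamma^*,\qquad[\tau]_u\,[\gamma]_u,\qquad[\tau]_u^*\,[\gamma]_u,\qquad[\gamma]_u\cup[\gamma']_u .$$

The resulting language $[\gamma]_u$ has a nondeterministic finite automaton with $O(|\gamma|)$ states. Consider a word with infinitely many ticks. By induction on $\gamma$, a scan formula is false at ticks, and it holds at a position of $x_i$ if and only if the suffix of $x_i$ starting there is in $[\gamma]_{W_i}$.

The reader $\mathcal R_u$ outputs $\bot$ until it meets a letter of $[\tau]_u$, where $\tau$ is the selecting test. Starting with that letter, it runs the subset automata of all scan formulas in parallel, and thereby evaluates $\beta_0,\ldots,\beta_m$. Its output is $\bot$ if $\beta_0$ is false, and the vector of values of $\beta_1,\ldots,\beta_m$ otherwise.

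With these readers, the formula under $\mathsf{FG}$ holds at the tick $t_{i-1}$ if and only if round $i$ is correct. It holds trivially at positions that are not ticks, so words with finitely many ticks satisfy $\psi$. Hence $L(\psi)$ is the language of the pipeline.

Each reader has $2^{O(|\psi|)}$ states. There are $2^{mr}$ readers, and $mr\le|\psi|$ because $\psi$ contains every $\mathsf N^{r+1}d_j$. Lemma 5 completes the proof. ∎

The language of a pipeline depends on the readers only through the values $x(u)$. In the two instances below we use smaller readers that compute the same values.

### 4.2 Two programmable instances

**Example 10** (table look-up). Add propositions $a_{k,j}$ for $1\le k\le r$ and $1\le j\le m$. A letter of $\Gamma$ is a table entry, whose *key* in $B^r$ is given by the $a_{k,j}$ and whose *value* in $B$ is given by the $d_j$. Let

$$\mathit{hit}=\bigwedge_{k=1}^r\bigwedge_{j=1}^m(a_{k,j}\leftrightarrow\mathsf N^kd_j).$$

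Let $\varphi_{m,r}$ be the pipeline formula with $\tau=\mathit{hit}$, $\beta_0=\mathit{true}$ and $\beta_j=\neg c\wedge d_j$. Up to redundant conjuncts, it is

$$\mathsf{FG}\Big(c\to\mathsf X\Big((\neg c\wedge\neg\mathit{hit})\ \mathcal U\ \big(\neg c\wedge\mathit{hit}\wedge\textstyle\bigwedge_{j=1}^m(\mathsf N^{r+1}d_j\leftrightarrow d_j)\big)\Big)\Big).$$

Its length is $O(mr^2)$. Here $x(u)$ is the value of the first entry of $x$ with key $u$, or $\bot$ if there is none. A reader with state set $B\cup\{\bot\}$ computes this, so the pipeline has size $(2^m+1)2^{mr}$. It is programmable: let $x_f$ list the entries $(u,f(u))$ for all $u$.

**Example 11** (three propositions). Let $m=1$ and $AP=\{c,d,\mathit{start}\}$. For $u\in\{0,1\}^r$, let $\mathrm{code}(u)$ be the block of length $r$ that spells $u$ in the proposition $d$ and contains $\mathit{start}$ exactly in its first letter. Define

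$$\tau_1=\mathit{start}\wedge(d\leftrightarrow\mathsf Nd),\qquad\tau_k=\neg\mathit{start}\wedge(d\leftrightarrow\mathsf N^kd)\quad(1<k\le r),$$

$$\gamma_r=\neg c\wedge\tau_r,\qquad\gamma_k=\neg c\wedge\tau_k\wedge\mathsf X\gamma_{k+1}\quad(1\le k<r).$$

Let $\psi_r$ be the pipeline formula with $\tau=\beta_0=\mathit{true}$ and $\beta_1=(\neg c\wedge\mathit{true})\,\mathcal U\,\gamma_1$. Its length is $O(r^2)$.

The empty block has output $\bot$. For a nonempty block, $x(u)=1$ if $\mathrm{code}(u)$ is a factor of $x$, and $x(u)=0$ otherwise. The usual pattern-matching automaton, with an extra initial state, computes this with $r+2$ states. So the pipeline has size $(r+2)2^r$.

It is programmable. Let $x_f$ be the letter $\varnothing$ followed by the codes of all $u$ with $f(u)=1$. Every occurrence of a code in $x_f$ begins with $\mathit{start}$, so it is one of the listed codes.

### 4.3 The gap for LTL

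**Theorem 12.**

1. *Let $m,r\ge1$ and $(m,r)\ne(1,1)$. The LTL formula $\varphi_{m,r}$ has length $O(mr^2)$ and an HD-tNCA with $(2^m+1)2^{mr}$ states. Every deterministic Muller automaton for it has more than $\exp\big(2^{mr}/(e(r+1))\big)$ states.*
2. *In particular, for $n\ge2$, the formula $\varphi_{n,1}$ has length $O(n)$ and an HD-tNCA with $4^n+2^n$ states, and every deterministic Muller automaton for it has more than $2^{2^{n-2}}$ states.*
3. *For $r\ge2$, the formula $\psi_r$ uses three propositions, has length $O(r^2)$, and has an HD-tNCA with $(r+2)2^r$ states. Every deterministic Muller automaton for it has more than $\exp\big(2^r/(e(r+1))\big)$ states.*

*Proof.* Items 1 and 3 are Theorem 7 applied to Examples 10 and 11. Item 2 follows because $\log_2(e)/(2e)>1/4$. ∎

Let $s$ be the size of the HD-tNCA in item 1. For $m=1$, the formula has length $O(\log^2s)$ and the lower bound is $2^{\Omega(s/\log s)}$. For every fixed $r$, the length is $O(\log s)$ and the lower bound is $2^{\Omega(s^{r/(r+1)})}$. By Fact 1, no lower bound can exceed $3^s$.

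In the rest of the paper, let $n\ge2$ and write $\varphi_n=\varphi_{n,1}$, $s_n=4^n+2^n$ and $D_n=2^{2^{n-2}}$.

## 5 Consequences for COCOA

We first determine the levels of the chain.

**Lemma 13.** *Let $L$ be the language of a programmable pipeline. The COCOA of $\bar L$ has the single level $L$. The COCOA of $L$ has the two levels $\Sigma^\omega$ and $L$.*

*Proof.* An incorrect round $i\ge1$ is witnessed by the factor $t_{i-1}x_it_i\ldots x_{i+r}t_{i+r}$. A word is outside $L$ if and only if it contains infinitely many occurrences of such witnesses. This has two consequences.

- If $w\notin L$, choose infinitely many disjoint witnesses in $w$, and let $J$ be their first positions. Every injection at $J$ keeps them intact and lies outside $L$. If $w\in L$, the empty injection lies in $L$. So the words that have an injection in $L$ for every $J$ are exactly the words of $L$.
- A witness exists, because the pipeline is programmable and $K\ge2$. Inserting it at every position of $J$ shows that every word has an injection in $\bar L$ for every $J$.

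By the definition in Section 2.2, the levels for $\bar L$ are $L,\varnothing$, and the levels for $L$ are $\Sigma^\omega,L,\varnothing$. ∎

**Theorem 14.**

1. *The COCOA of $L(\neg\varphi_n)$ has at most $s_n$ states, and that of $L(\varphi_n)$ has at most $s_n+1$ states in total.*
2. *Every nondeterministic HD parity automaton for $L(\neg\varphi_n)$ has more than $D_n/s_n$ states.*
3. *On input $\neg\varphi_n$, the floating automaton $\mathcal F^1$ built by procedure LDLtoCOCOA of [14] has more than $D_n$ states, whichever obligation graphs are used.*

*Proof.* Let $L=L(\varphi_n)$, and let $\mathcal H$ be its HD-tNCA with $s_n$ states. Item 1 follows from Lemma 13 and the minimality of canonical HD-tNCAs.

For item 2 we use the product argument of [4]. Let $\mathcal A$ be an HD parity automaton for $\bar L$ with $k$ states. Consider the game in which one player chooses letters and the other answers with transitions of $\mathcal H$ and $\mathcal A$. The second player wins if one of the two runs is accepting. She wins by following the two strategies, so by Fact 2 she wins positionally.

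Her positional strategy defines a deterministic structure with at most $s_nk$ states. With the acceptance condition of $\mathcal H$, this structure accepts only words of $L$. It accepts all of them, because on such a word the run of $\mathcal A$ is rejecting. Theorem 12 gives $s_nk>D_n$.

For item 3, note that the input has one suffix language. In this case the procedure first builds a nondeterministic transition system $\mathcal F^1_N$ such that a word is in the first level, here $L$, if and only if one of its suffixes labels an infinite path. It obtains $\mathcal F^1$ by the subset construction on nonempty sets, starting from the *entry state* that consists of all states of $\mathcal F^1_N$.

Make the entry state initial and all transitions of $\mathcal F^1$ accepting. Replace each missing transition by a rejecting transition to the entry state. If the run of this tDCA is accepting, then by König's lemma some suffix labels an infinite path of $\mathcal F^1_N$. Conversely, suppose such a path starts at position $j$. After any rejecting transition beyond $j$, the current subset contains the state of this path forever, so no further rejecting transition occurs. The tDCA thus recognizes $L$, and Theorem 12 applies. ∎

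## 6 Consequences for synthesis

### 6.1 A fragment with realizability in EXPTIME

Call a formula *local* if $\mathsf X$ is its only temporal operator. The *pipeline fragment* consists of the Boolean combinations of

- pipeline formulas, each with its own clock, data and depth, and
- formulas $\chi$, $\mathsf G\chi$ and $\mathsf{FG}\chi$ with $\chi$ local.

Since $\mathsf{GF}\chi$ is $\neg\mathsf{FG}\neg\chi$, the fragment contains the implications between GR(1) assumptions and guarantees [3].

**Theorem 15.** *Realizability for the pipeline fragment is in EXPTIME. The fragment contains realizable formulas $\Phi_n$ of length $O(n)$ for which every controller, every deterministic Muller automaton, and every nondeterministic HD parity automaton has more than $D_n$ states.*

*Proof.* Write the given formula $\Phi$ as a positive Boolean combination of literals $\ell_1,\ldots,\ell_k$, where $k\le|\Phi|$. Each $\ell_i$ is $\theta_i$ or $\neg\theta_i$ for a formula $\theta_i$ from the two items above.

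Construct an HD-tNCA $\mathcal A_i$ for each $\theta_i$. For pipeline formulas, use Lemma 9. For the others, use a tDCA that stores the last $|\theta_i|$ letters and a flag. The product of all these automata has $2^{O(|\Phi|^2)}$ states.

We play the following game on the product. In each step,

1. the environment chooses the inputs;
2. the system chooses the outputs and a transition of $\mathcal A_i$ for every positive literal;
3. the environment chooses a transition of $\mathcal A_i$ for every negative literal.

A positive literal is *confirmed* by a play if its run is accepting. A negative literal is confirmed if its run is rejecting. The system wins if the confirmed literals satisfy the positive combination.

Suppose $\Phi$ is realizable. The system follows a realizing function and uses the HD strategies for the positive literals. Every true positive literal is then confirmed. Every true negative literal is confirmed as well, since its automaton has no accepting run. So the system wins.

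Suppose the system wins. Fix the environment's choices in step 3 to be those of the HD strategies. They depend only on the letters so far, so the winning strategy becomes a function from input histories to outputs. A confirmed positive literal is true because it has an accepting run. A confirmed negative literal is true because the HD strategy would have accepted a model of $\theta_i$. So this function realizes $\Phi$.

The winning condition depends only on which of the $k$ automata reject infinitely often. The latest-appearance-record construction [16] turns the game into a parity game with $O(k)$ priorities, at the cost of a factor $2^{O(k\log k)}$. This game is solved in time $2^{O(|\Phi|^3)}$.

For the lower bounds, let

$$\Phi_n=\varphi_n\leftrightarrow\mathsf{FG}\,\mathit{ok},$$

where $\mathit{ok}$ is fresh and is the only output. A Mealy machine is a controller for $\Phi_n$ if and only if it becomes a tDCA for $L(\varphi_n)$ when the transitions that output $\mathit{ok}$ are declared accepting. So $\Phi_n$ is realizable by Fact 1, and its controllers have more than $D_n$ states by Theorem 12.

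A deterministic Muller automaton for $\Phi_n$, restricted to the letters containing $\mathit{ok}$, recognizes $L(\varphi_n)$. Theorem 12 applies again.

Finally, take an HD parity automaton for $\Phi_n$. The system wins the parity game in which it answers each input with an output and a transition of this automaton. By Fact 2 it wins positionally, which gives a controller with no more states than the automaton. ∎

### 6.2 Memory

One might hope to use a deterministic structure merely as the memory of a strategy, without an acceptance condition. Consider finite games whose edges are labelled with letters. A strategy *uses the structure $\mathcal T$ as chromatic memory* if its choices depend only on the current vertex and on the state that $\mathcal T$ reaches on the labels seen so far. A general memory may be updated on the edges themselves.

**Theorem 16.** *A player who wins a finite game with objective $L(\varphi_n)$ wins with a general memory of $s_n$ states. For every deterministic structure $\mathcal T$ with at most $D_n$ states, there is such a game that she wins, but not with $\mathcal T$ as chromatic memory.*

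*Proof.* She wins the product of the game with the HD-tNCA of Theorem 12, in which she chooses the transitions. By Fact 2 she wins this co-Büchi game positionally, which proves the first claim.

For the second, apply Lemma 6 to $\mathcal T$. The game starts with a path labelled $p$. Then, repeatedly, the opponent chooses between two paths labelled $g_0$ and $g_1$ that lead to a common vertex, and the player chooses between two paths labelled $h_0$ and $h_1$ that lead back. She wins by copying the opponent's index. With chromatic memory $\mathcal T$, she is always in the state $q'$ when she chooses, so she always picks the same $h_a$. The opponent then wins by always picking $g_{1-a}$. ∎

## 7 Related Works

The exponential gap between HD and deterministic co-Büchi automata is due to Kuperberg and Skrzypczak [21]. Their languages have HD automata with $2n+1$ states and need at least $2^n/(2n+1)$ deterministic states. Theorem 7 gives a different proof of such a gap. It loses a logarithmic factor in the exponent, but it applies to languages with formulas of polylogarithmic length. For Büchi acceptance the gap is at most quadratic [21], and it was only recently shown to exist [10].

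The closest work is that of Iosti and Kuperberg [18]. They show that the exponential gap persists for LTL-definable languages. They also introduce a logic E$\nu$TL of eventually safe properties, which expresses the languages of [21] with formulas linear in the size of the HD automata. Our languages are eventually safe too, and the automaton of Lemma 5 has the familiar shape of a deterministic safety part with rejecting restarts [1, 18, 21]. The new point is that LTL formulas, HD automata and deterministic automata lie on three successive exponential levels.

Comparing a key bit by bit with a later letter is the device behind the doubly exponential lower bounds in [22, 23]. There it creates many suffix languages, so it also makes HD automata large [5]. Claim 1 in Lemma 6 is a form of the standard one-way communication bound for the index function. Claim 2 follows a counting method for words that avoid forbidden factors, see Miller [24] and Rosenfeld [27]. In our use of it, the forbidden factors depend on the prefix.

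### Comparison with our work

**Translations.** Ehlers and Khalimov [14] analyze their translation on the languages of [21], and trace its blow-up there to the computation of suffix languages. Theorem 14 exhibits a second cause, the subset construction, which remains even if the suffix languages are given.

**Canonical models.** Ehlers [12] shows that COCOA can be exponentially smaller than deterministic parity automata even when each level is deterministic. That result uses a growing number of levels, whereas ours uses one level and bounds the length of the formula. Minimal HD-tNCAs are special cases of rerailing automata [11] and of layered automata [9], so Theorem 12 gives the same saving for these models.

**Synthesis.** The usual way to improve on doubly exponential time for a fragment of LTL is to find smaller deterministic automata for it [2]. For the pipeline fragment this is impossible. Splitting the nondeterministic choices between the two players, as in Theorem 15, is known from alternating HD automata [6] and from synthesis with COCOA [13]. Experiments with the original construction of [17] did not show a gain over determinization [20].

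**Memory.** An exponential gap between general and chromatic memory was proved for Muller objectives by Casares, Colcombet and Lehtinen [8]. Theorem 16 shows that for LTL objectives the two can be singly and doubly exponential, respectively.

## 8 Conclusion

We gave LTL formulas for which history-deterministic co-Büchi automata and COCOA are singly exponential, while all deterministic Muller automata are doubly exponential. For these formulas, the second exponential is the cost of finding the right state from which to check the property. In a history-deterministic automaton this cost moves into the strategy, which a realizability check never has to build.

The worst case of LTL is unaffected, and our translation covers only pipeline formulas. Two questions remain open. The first is whether formulas of length polylogarithmic in $s$ can separate $s$ history-deterministic states from $2^{\Omega(s)}$ deterministic ones, or whether the logarithmic loss in the exponent is inherent. The second is how far the pipeline fragment can be enlarged, for instance to several clocks within one formula, while keeping realizability in EXPTIME.
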